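\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\alg}{\texttt{WiSo}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sw}{sw}
\allowdisplaybreaks

\title{Whiten Without Learning: Dimension-Free Federated\\ Zeroth-Order Optimization in a Moving Hessian Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

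\begin{abstract}
Zeroth-order (ZO) methods let federated clients communicate by seeds and scalars alone. The HiSo method of Li et al.\ replaces the Hessian trace in the non-convex rate by a whitened trace $\zeta$. This gain assumes that a learned diagonal matrix approximates the Hessian, and with several local steps the bound still grows with the dimension $d$. We show that learning such a matrix can take $\Omega(d)$ evaluations, and that the whitened rate can be reached without learning it. An isotropic scalar-only method satisfies a Hessian-informed bound for every sequence of full preconditioners that is refreshed periodically along its own trajectory. If the gradient noise has any moment above the second, the leading term is $\sqrt{\zeta(\sigma_s^2/\tau+\sigma_G^2)/(mR)}$, up to logarithms of the gain from whitening, for $R$ rounds, $m$ clients per round and $\tau$ samples per client. With bounded variance alone, we obtain the square root of that gain. No term carries a factor of $d$. The proof charges stiff directions for their entropy and the remaining directions for their curvature.
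\end{abstract}

\section{Introduction}
A ZO update is described by a random seed and a scalar. DeComFL \citep{decomfl} uses this fact to make every message in federated learning (FL) independent of the model dimension $d$. Its number of rounds is governed by the trace of the Hessian, so a few very stiff directions can dominate the bound.

\citet{hiso} address this with HiSo, which draws perturbations from $\cN(0,H_r^{-1})$ for a learned diagonal matrix $\beta_\ell I\preceq H_r\preceq\beta_uI$. For small enough $\eta$, their Theorem~1 bounds the average of $\E\|\nabla F\|^2_{H_r^{-1}}$ by
\begin{equation}\label{eq:hiso}
\frac{4\Delta}{\eta\tau R}+\frac{32\eta(\tau-1)^2L\bar\phi}{\beta_\ell\tau m}(\sigma_G^2+\sigma_s^2)+\frac{16\eta\bar\rho}{\beta_\ell m}(\sigma_G^2+\sigma_s^2)
\end{equation}
plus a smoothing error. Here $\Delta$ is the initial gap, $L$ is the smoothness constant, and $\sigma_G,\sigma_s$ measure heterogeneity and sampling noise. Within a factor of three, $\bar\phi$ is the average of $\Tr(H_r^{-1})$, and $\bar\rho$ is the average of the whitened trace $\Tr(H_r^{-1}\Sigma)$, where $\Sigma$ bounds the current Hessian.

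Two difficulties remain. First, $\bar\rho$ is small only when the learned matrix approximates the Hessian well, and this is assumed. Second, $\bar\phi\ge d/\beta_u$. For $\tau\ge2$ and any step size, \eqref{eq:hiso} is therefore at least $\sqrt{\Delta Ld(\sigma_G^2+\sigma_s^2)/(\beta_\ell\beta_umR)}$. The first difficulty cannot be removed in general by a better learning rule, because locating even one stiff direction takes $\Omega(d)$ evaluations (Proposition~\ref{prop:learn}). We are led to ask:
\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{Q: Can the Hessian-informed rate be guaranteed with too few scalars to learn a single eigenvector of the Hessian?}}}
\end{center}
We answer yes, using a method with \underline{W}hitening that is \underline{i}mplicit and \underline{S}calar-\underline{o}nly communication (\alg). Its step is a known Markov chain step, and the contribution lies in the analysis.
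\begin{itemize}
\item \textbf{No approximation hypothesis.} Theorem~\ref{thm:main} gives a Hessian-informed bound for all reference sequences $H_t$ at once. These may be full matrices and may depend on the trajectory. The algorithm never sees them.
\item \textbf{No factor of $d$, for any $\tau$.} The quantity $\bar\phi$ disappears, and there is no dimension-dependent warm-up. The sampling variance is divided by $m\tau$, and heterogeneity drops out under full participation.
\item \textbf{A polynomial gain over trace bounds.} Suppose whitening reduces the trace by a factor $K$. Up to $\log^3K$, the leading number of rounds falls by $K$ if the noise has a moment above the second, and by $\sqrt K$ under bounded variance (Corollary~\ref{cor:rate}).
\item \textbf{The local Hessian norm.} If the Hessian varies slowly at the scale of the steps, the guarantee holds in the norm of the damped Hessian at the output itself (Corollary~\ref{cor:local}).
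\end{itemize}

\section{Related Work}
\textbf{Dimension-Free and Hessian-Informed ZO Optimization.}
Rates in terms of the Hessian trace were obtained by \citet{mezo}, and for distributed problems by \citet{core} and \citet{decomfl}. \citet{akiyama} shows that a pointwise bound on the trace norm suffices, and \citet{peng} give lower bounds for exact evaluations. These results concern the unwhitened trace. The methods of \citet{hizoo} and \citet{hiso} estimate a preconditioner explicitly. With gradient access, a preconditioner can also be tuned by online learning \citep{osgm,hu}, but each gradient supplies $d$ numbers. We know of no earlier dimension-free whitened bound for a method that does not hold the preconditioner.

\textbf{Sampling and Entropy Methods.}
Our step is the proximal sampler of \citet{lst}, implemented by the value-query rejection scheme of \citet[Algorithm~1 and Theorem~3.3]{fors}. For smooth potentials, their value-query guarantees assume log-concavity or a functional inequality and are linear in $d$. Entropy decrease gives Fisher information bounds without log-concavity \citep{bcesz,cw}, at a price involving the initial divergence in all $d$ coordinates. We reverse time in a subspace only. The idea of an entropy balance for one part of a coupled system comes from stochastic thermodynamics \citep{hbs,he}. Our weights on switching sequences are those used for tracking experts \citep{hw}.

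\section{Scalar-Only Communication in FL}
There are $M\ge2$ clients with losses $f_i(x)=\E f_i(x;\xi)$, and $F=\frac1M\sum_if_i$. In one round the server draws a uniformly random set $\mathcal C$ of $m$ clients, and each of them draws $\tau$ fresh samples. Put
\[
\widehat F(x)=\frac1{m\tau}\sum_{i\in\mathcal C}\sum_{j=1}^\tau f_i(x;\xi_{ij}).
\]
The server names two points $x,x'$ and obtains $\widehat F(x)-\widehat F(x')$. Each client makes $2\tau$ evaluations, as in HiSo, and uploads one scalar. We write $\textsc{Compare}(x,x')$ for the average of $b$ independent rounds divided by a parameter $\gamma>0$.

Every point we use is $x_0$ plus a fixed multiple of a sum of Gaussian vectors. Clients rebuild it by replaying the seeds they missed, as in \citet{decomfl}. As there, seeded vectors are treated as independent Gaussians.

\section{Implicit Whitening with Scalar-Only Communication (\alg)}
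\subsection{Curvature Cannot Be Learned from a Few Scalars}
Multiplying $H$ by a large number makes $\Tr(H^{-1}\Sigma)$ small, but weakens the norm $\|\cdot\|_{H^{-1}}$ by the same amount. The useful matrices are large only in the stiff directions. Such matrices are hard to find.

\begin{proposition}\label{prop:learn}
Let $F(x)=\frac12x\tran\Sigma x$ with $\Sigma=Lvv\tran$ and $v$ uniform on the unit sphere. Suppose an algorithm makes $N$ adaptive exact evaluations and returns $H\succ0$ with at most $k$ eigenvalues above $2\beta$. Then
\[
\E\Tr(H^{-1}\Sigma)\ge\frac L{2\beta}\Big(1-\frac{N+k}d\Big),
\qquad\text{whereas}\qquad \Tr\big((\Sigma+\beta I)^{-1}\Sigma\big)<1 .
\]
\end{proposition}

\subsection{Whitening by Temperature}
The following identity motivates the method. If $x$ has a density proportional to $e^{-F/\gamma}$, integration by parts gives $\E\nabla F\nabla F\tran=\gamma\,\E\nabla^2F$. Hence $\E\|\nabla F\|_{H^{-1}}^2=\gamma\,\E\Tr(H^{-1}\nabla^2F)$ for every $H$. This density need not exist, and reaching it may take exponential time. We show that a chain which imitates it locally satisfies a similar inequality after a dimension-free number of steps.

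\subsection{The Design of \alg}
Let $\clip$ be the projection onto $[-1,1]$. Each step of Algorithm~\ref{alg} makes a Gaussian move, and then a second move selected by noisy comparisons. A final test discards points with a very large gradient. All vectors $a_t,u,v,v_j$ are fresh draws from $\cN(0,I_d)$.

\begin{algorithm}[h]
\caption{\alg\ with step size $\eta$, temperature $\gamma$, pooling $b$ and horizon $T$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mu=\sqrt{\eta\gamma}$.
\FOR{$t=0,\dots,T-1$}
\STATE $\bar x_t=x_t+\mu a_t$.
\REPEAT
\STATE Draw $u$ and $J\sim\mathrm{Poisson}(2)$. Get $D_j=\textsc{Compare}(\bar x_t+\mu u,\bar x_t+\mu v_j)$ for $j\le J$.
\STATE Accept $u$ with probability $\prod_{j=1}^J\frac12(1-\clip D_j)$.
\UNTIL{$u$ is accepted}
\STATE $x_{t+1}=\bar x_t+\mu u$. Record the seeds of $a_t$ and $u$.
\ENDFOR
\STATE Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$ and set $\hat x=x_{\hat t+1}$.
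\STATE Call $\textsc{Compare}(\hat x+\mu u,\hat x+\mu v)$ twice, with fresh $u,v$ each time. If both values lie in $[-1,1]$, return $\hat x$. Otherwise start a new run from $x_0$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
\subsection{Hessian, Noise, and Reference Preconditioners}
\begin{assumption}[Pointwise Curvature]\label{as:curv}
$F$ is $C^2$ and $F(x_0)-\inf F\le\Delta$. There is a continuous family $\Sigma_x\succeq0$ with $-\Sigma_x\preceq\nabla^2F(x)\preceq\Sigma_x$ and $\Tr\Sigma_x\le\Gamma$ for all $x$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
Each $f_i(\cdot\,;\xi)$ is $C^1$, $\E\nabla f_i(x;\xi)=\nabla f_i(x)$, and $\E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_s^2$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{as:het}
$\|\nabla f_i(x)-\nabla F(x)\|\le\sigma_G$ for all $i$ and $x$.
\end{assumption}

One may take $\Sigma_x=|\nabla^2F(x)|$. Then $\Gamma$ plays the role of $L\kappa$ in \citet{hiso}, where $\kappa$ is the effective rank. No curvature bound is imposed on clients or samples. For $q\ge2$ let $\sigma_q=\sup_x(\E\|\nabla\widehat F(x)-\nabla F(x)\|^q)^{1/q}$. The variance formula for sampling without replacement gives
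\[
\sigma_2^2\le\sigma^2:=\frac{\sigma_s^2}{m\tau}+\frac{M-m}{M-1}\cdot\frac{\sigma_G^2}m .
\]
If each client samples uniformly from at most $n_0$ examples, the assumptions already imply $\sigma_q\le\sigma_G+\sqrt{n_0}\,\sigma_s$ for every $q$.

\begin{definition}
Let $n$ divide $T$. Matrices $H_0,\dots,H_{T-1}$ form a \emph{$(\beta,k,n)$-reference sequence} if
\begin{enumerate}
\item $H_t\succeq\beta I\succ0$, and at most $k$ eigenvalues of $H_t$ exceed $2\beta$;
\item $H_t$ is constant on each block $jn\le t<(j+1)n$, where it is a function of the problem and of the current run up to $x_{jn}$.
\end{enumerate}
Given $\ell\ge2$, its \emph{whitened trace} is
\[
\bar\zeta=\frac1T\sum_{t<T}\E\zeta_t,\qquad
\zeta_t=\sup\big\{\Tr(H_t^{-1}\Sigma_x):\|x-x_t\|\le4\mu\sqrt{d+\ell}\big\},
\]
where the expectation is over one run, before the final test.
\end{definition}
The quantity $\bar\zeta$ corresponds to $\bar\rho$ in \eqref{eq:hiso}. The ball has the scale of one perturbation, and it may always be enlarged to $\R^d$.

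\subsection{Convergence Results}
\begin{theorem}\label{thm:main}
There are absolute constants $c_0\in(0,1/700]$ and $C$ with the following property. Let Assumptions~\ref{as:curv}--\ref{as:het} hold, let $\ell,q\ge2$ with $\sigma_q<\infty$, and suppose
\begin{equation}\label{eq:cond}
\eta\le\frac{c_0}{\ell^3\Gamma},\qquad b\ge\frac{\ell^2\eta\sigma^2}{c_0^2\gamma},\qquad T\ge\frac\Delta{c_0\gamma}.
\end{equation}
Then a run passes the final test with probability at least $1/2$, and \alg\ uses at most $34bT$ rounds in expectation. For every $(\beta,k,n)$-reference sequence, the output satisfies
\begin{equation}\label{eq:main}
\E\|\nabla F(\hat x)\|^2_{H_{\hat t}^{-1}}\le C\bigg[\frac\Delta{\beta\eta T}+\gamma\ell\bar\zeta
+\frac\gamma{\beta\eta}\Big(\underbrace{\frac{k\log(4n)+\ell}n}_{\text{entropy}}+\underbrace{e^{-\ell}+\delta}_{\text{tails}}\Big)\bigg],
\end{equation}
where $\delta=(700\,q\eta\sigma_q^2/\gamma)^q(\ell/b)^{2q-2}$.
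\end{theorem}

The first two terms correspond to the first and last terms of \eqref{eq:hiso}. The others are controlled by the block length and by pooling.

\begin{corollary}[Round Complexity]\label{cor:rounds}
Fix $\beta,\epsilon>0$, $k$ and $0<\zeta\le\Gamma/\beta$. Put $K=\Gamma/(\beta\zeta)$ and $\ell=2\log(eK)$, and let $n\ge\ell^2K(k\log(4n)+\ell)$. With the parameters in \eqref{eq:params}, every $(\beta,k,n)$-reference sequence with $\bar\zeta\le2\zeta$ satisfies $\E\|\nabla F(\hat x)\|^2_{H_{\hat t}^{-1}}=\cO(\epsilon)$. The expected number of rounds is at most
\begin{equation}\label{eq:rounds}
R=\cO\bigg(\Big(\frac{\ell^3\zeta\Delta}\epsilon+\frac nK\Big)
\bigg[\frac{\sigma^2}{\beta\epsilon}+\sqrt K\Big(\frac{q\sigma_q^2}{\beta\epsilon}\Big)^{\frac q{2q-2}}+K\bigg]\bigg).
\end{equation}
The smallest admissible $n$ has $n/K=\cO\big((k+1)\ell^2(\ell+\log(k+1))\big)$.
\end{corollary}

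\begin{corollary}[Convergence Rate]\label{cor:rate}
In Corollary~\ref{cor:rounds}, let $\sigma>0$ and $\sigma_q<\infty$ for some $q>2$. Once $R$ exceeds a threshold that depends only on the other quantities in \eqref{eq:rounds}, the accuracy is
\[
\cO\Bigg(\log^{3/2}(eK)\sqrt{\frac{\Delta\zeta}{\beta mR}\Big(\frac{\sigma_s^2}\tau+\frac{M-m}{M-1}\sigma_G^2\Big)}\Bigg).
\]
Under Assumptions~\ref{as:curv}--\ref{as:het} alone, the same holds with an extra factor $K^{1/4}$.
\end{corollary}

\begin{corollary}[The Local Hessian Norm]\label{cor:local}
Let $\lambda>0$, $0<\zeta\le\Gamma/\lambda$ and $\varrho\in(0,\infty]$. Suppose that $\|x-x'\|\le\varrho$ implies
\[
\Sigma_{x'}+\lambda I\preceq2(\Sigma_x+\lambda I),\qquad \Tr\big((\Sigma_x+\lambda I)^{-1}\Sigma_{x'}\big)\le\zeta .
\]
Use Corollary~\ref{cor:rounds} with $\beta=\lambda$, $k=\lfloor2\zeta\rfloor$ and the smallest $n$. If $400Kn\mu\sqrt{d+\ell}\le\varrho$, then with probability at least $0.9$,
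\[
\nabla F(\hat x)\tran(\Sigma_{\hat x}+\lambda I)^{-1}\nabla F(\hat x)=\cO(\epsilon).
\]
If $\Sigma_x\equiv\Sigma$, this holds in expectation for every $\epsilon$, with $\zeta=\Tr((\Sigma+\lambda I)^{-1}\Sigma)$.
\end{corollary}

\textbf{Remarks on the size of the gain.}
Let $\Sigma_x\equiv\Sigma$ have $r$ eigenvalues equal to $L\gg\lambda$ and the rest zero. Then $\zeta<r$ and $K=1+L/\lambda$. A trace bound in the Euclidean norm yields accuracy $\epsilon$ in the norm of Corollary~\ref{cor:local} after order $\Delta rL\sigma^2/(\lambda\epsilon)^2$ rounds. For $q>2$ our leading term is $\Delta r\sigma^2\log^3(eK)/(\lambda\epsilon^2)$. Up to the logarithm, this is what \eqref{eq:hiso} would give at $\tau=1$ if HiSo were handed the full matrix $\Sigma+\lambda I$. The ideal diagonal matrix $\mathrm{Diag}(\Sigma)+\lambda I$ is covered by Corollary~\ref{cor:rounds} as well.

If $\Sigma_x$ is uniformly continuous, a radius $\varrho>0$ exists for every $\zeta>\sup_x\Tr((\Sigma_x+\lambda I)^{-1}\Sigma_x)$. The stiff directions may then rotate through all of $\R^d$. The condition on $\mu$ holds for small $\epsilon$, although this range of $\epsilon$ depends on $d$.

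\appendix
\section{Conclusion and Limitations}
The whitened rate does not require a Hessian estimate. One isotropic scalar-only method attains it for moving, full-matrix preconditioners, at budgets too small to learn them.

\textbf{Limitations.} The theorem concerns \alg\ and says nothing about HiSo's own update. Our clients spend their $\tau$ samples on one comparison and make no local moves. Our curvature bound is two-sided, whereas \citet{hiso} use an upper bound together with $L$-smoothness. With only two moments we lose a factor $\sqrt K$ in rounds against an ideally preconditioned method, and we do not know whether this is necessary. The lower-order terms in \eqref{eq:rounds} are polynomial in $K$, and tuning uses scalar bounds such as $\Gamma$ and $\zeta$. We claim no improvement in the Euclidean norm and report no experiments.

\section{Comparison of Related Works}
Table~\ref{tab} lists the leading number of rounds needed for $\E\|\nabla F\|^2_{H^{-1}}=\cO(\epsilon)$, for a fixed $H\succeq\beta I$ with whitened trace $\zeta$. We write $\bar\sigma^2=(\sigma_s^2+\sigma_G^2)/m\ge\sigma^2$. The first row applies the Euclidean bound at accuracy $\beta\epsilon$, and the next two optimize \eqref{eq:hiso}.

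\begin{table}[h]
\centering
\caption{Leading terms of the round complexity.}\label{tab}
\begin{tabular}{llcc}
\toprule
Method & Rounds, in units of $\Delta/(\beta\epsilon^2)$ & Must hold $H$? & Noise moment\\
\midrule
DeComFL, $\tau=1$ & $K\zeta\bar\sigma^2$ & no & $2$\\
HiSo, $\tau=1$ & $\zeta\bar\sigma^2$ & yes & $2$\\
HiSo, $\tau\ge2$ & $L\Tr(H^{-1})\bar\sigma^2$ & yes & $2$\\
\alg, any $\tau$ & $\sqrt K\,\zeta\sigma^2\log^3(eK)$ & no & $2$\\
\alg, any $\tau$ & $\zeta\sigma^2\log^3(eK)$ & no & any $q>2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Proof}
\subsection{Notations}
Until Section~\ref{sec:rates} we measure distances in units of $\mu$, so that $x_t$ stands for $x_t/\mu$. Put $V(x)=F(\mu x)/\gamma$ and $S_x=\eta\Sigma_{\mu x}$. Then
\[
-S_x\preceq\nabla^2V(x)\preceq S_x,\qquad \Tr S_x\le\alpha:=\eta\Gamma,\qquad \nabla V(x)=\sqrt{\eta/\gamma}\,\nabla F(\mu x).
\]
Let $s_q=\sigma_q\sqrt{\eta/\gamma}$ and $\iota=\alpha+s_2/\sqrt b$. By \eqref{eq:cond},
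\begin{equation}\label{eq:small}
\alpha\le c_0/\ell^3,\qquad s_2/\sqrt b\le c_0/\ell,\qquad \iota\le2c_0/\ell .
\end{equation}
Let $\cF_t$ be the history of a run up to $x_t$. Define
\[
\theta_t=\|\nabla V(x_t)\|,\qquad \chi(\theta)=\min\{\theta^2,\theta\},\qquad \theta_*=c_1/\sqrt\ell .
\]
We first choose a small absolute constant $c_1$, and then choose $c_0$ small compared with $c_1^3$. The letters $c,C$ denote positive absolute constants that depend on neither. The standard Gaussian density in any dimension is $\varphi$, and $\E_u$ integrates over $u$ alone. Since $V$ is bounded below and has a bounded Hessian, differentiation under the Gaussian integrals below is valid.

\subsection{Algorithm Reformulation and Main Recursion}
Condition on $\cF_t$ and write $x=x_t$, $g=\nabla V(x)$ and $\theta=\|g\|$. Let $a,u,v$ be independent standard Gaussians and put $\bar x=x+a$. A comparison returns
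\[
D=V(\bar x+u)-V(\bar x+v)+N,\qquad N=\frac1b\sum_{j=1}^bN_j,\qquad N_j=\nu_j(\bar x+u)-\nu_j(\bar x+v),
\]
where the $\nu_j$ are independent copies of the centered function $(\widehat F-F)(\mu\,\cdot)/\gamma$. Define
\[
X=\E[D\mid a,u]=V(\bar x+u)-\E_vV(\bar x+v),\qquad \bar D=\E[\clip D\mid a,u].
\]
A proposal $u$ is accepted with probability $\E_J[((1-\bar D)/2)^J]=e^{-1-\bar D}\ge e^{-2}$. By Wald's identity, a step uses at most $2e^2$ comparisons in expectation. Given $a$, the accepted vector has density $w\varphi$, where
\[
w=\frac{e^{-\bar D}}{\E_ue^{-\bar D}}\in[e^{-2},e^2].
\]
Without clipping, this weight would be $w^\circ=e^{-X}/\E_ue^{-X}$. Write $w_t,w_t^\circ$ for their values on the realized step. The main recursion is
\begin{equation}\label{eq:B}
V(x_{t+1})-V(x_t)=B_t-\log w_t,
\end{equation}
which defines $B_t$. Note that $\E[\log w_t\mid\cF_t]=\E[w\log w]\ge0$.

\subsection{Key Lemmas}
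\subsubsection{Lemmas about Gaussian Variables}
We use the Maurey--Pisier interpolation \citep{pisier}. Put $u_r=u\sin r+v\cos r$ and let $u_r'$ be its derivative. For each $r$, these two vectors are independent standard Gaussians, and a $C^1$ map $\Phi$ satisfies
\begin{equation}\label{eq:path}
\Phi(u)-\Phi(v)=\int_0^{\pi/2}\mathrm D\Phi(u_r)\,u_r'\,dr .
\end{equation}
For Euclidean-valued $\Phi$ and $p\ge2$, the inequalities of Jensen and Minkowski then give
\begin{equation}\label{eq:pisier}
\|\Phi(u)-\E\Phi(u)\|_{L^p}\le C\sqrt p\,\big\|\|\mathrm D\Phi(u)\|_F\big\|_{L^p}.
\end{equation}
We can write $\nabla^2V(x)=S_x^{1/2}QS_x^{1/2}$ with $Q$ symmetric and $\|Q\|\le1$. Hence $(\nabla^2V(x))^2\preceq\alpha S_x$, and every orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:frob}
\|\Pi\nabla^2V(x)\|_F^2\le\alpha\Tr(\Pi S_x)\le\alpha^2 .
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
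Let $h$ be a centered Gaussian with covariance at most $2I$, and put $W(h)=V(x+h)-V(x)$.
\begin{enumerate}
\item[(a)] $\|W(h)-g\tran h\|_{L^p}\le Cp\alpha$ for all $p\ge2$.
\item[(b)] $\E[|\theta_{t+1}-\theta_t|\mid\cF_t]\le C\alpha$.
\item[(c)] If $\theta\le2\theta_*$, then $\|W(h)\|_{L^{4\ell}}\le1/(4e)$ and $\E e^{8|W(h)|}\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_r$ be convolution with $\cN(0,rI)$. Then $P_1V-V=\frac12\int_0^1P_r(\Tr\nabla^2V)\,dr$. Since $|\Tr\nabla^2V|\le\alpha$, the integrand is $\alpha/\sqrt r$-Lipschitz. So $\|\E\nabla V(x+u)-g\|\le\alpha$, and \eqref{eq:pisier} and \eqref{eq:frob} give
\begin{equation}\label{eq:grad}
\|\nabla V(x+u)-g\|_{L^p}\le C\sqrt p\,\alpha .
\end{equation}
The function $W(u)-g\tran u$ has mean at most $\alpha/2$ in absolute value, and its gradient is bounded by \eqref{eq:grad}. A second use of \eqref{eq:pisier} proves (a) for $h=u$.

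For covariance $A\preceq2I$, apply this to $u\mapsto V(x+A^{1/2}u)$, which satisfies the same hypotheses with $2\alpha$. The case $A=2I$ of \eqref{eq:grad}, together with $w\le e^2$, gives (b).

By (a), $\|W(h)\|_{L^p}\le C(\sqrt p\,\theta+p\alpha)$ for $p\ge1$. If $\theta\le2\theta_*$ and $c_1$ is small, this is at most $1/(4e)$ at $p=4\ell$, and at most $p/100$ for all $p\ge1$. Expanding the exponential proves (c).
\end{proof}

\subsubsection{Lemmas for Sampling Noise}
\begin{lemma}[Noise of a Comparison]\label{lem:noise}
We have $\|D-g\tran(u-v)\|_{L^2}\le C\iota$, and this also holds with $a=0$. Moreover,
\[
\big\|\E[(|N|-\tfrac12)_+\mid a,u,v]\big\|_{L^4}\le3e^{-\ell}+\sqrt\delta .
\]
\end{lemma}
\begin{proof}
For $r\in\{2,q\}$ let $\varsigma_r=\E[|N_1|^r\mid a,u,v]^{1/r}$. For a fixed point $x'$ and $p\ge r$, Minkowski's integral inequality gives
\[
\big\|\|\nabla\nu_1(x')\tran v\|_{L^r(\nu_1)}\big\|_{L^p(v)}\le\big\|\|\nabla\nu_1(x')\tran v\|_{L^p(v)}\big\|_{L^r(\nu_1)}\le\sqrt p\,s_r .
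\]
By \eqref{eq:path}, it follows that $\|\varsigma_r\|_{L^p}\le\frac\pi2\sqrt p\,s_r$. Given $(a,u,v)$, the $N_j$ are independent and centered, so $\|N\|_{L^2}\le Cs_2/\sqrt b$. Lemma~\ref{lem:lin}(a) now gives the first claim.

For the second, condition on $(a,u,v)$. Let $N'$ be the average of the variables $N_j\mathbf 1\{|N_j|\le b/(8\ell)\}$ after centering. Then
\[
\E[|N-N'|\mid a,u,v]\le2\varsigma_q^q(8\ell/b)^{q-1}.
\]
The $L^4$ norm of the right side is at most $2(\pi\sqrt q\,s_q)^q(8\ell/b)^{q-1}\le\sqrt\delta$.

Put $Z=4\varsigma_2\sqrt{\ell/b}$. The $b$ summands of $4\ell N'$ are bounded by $1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm4\ell N'}$ is at most $e^{\ell Z^2}$. If $Z\le1$, the bound $(|N'|-\frac12)_+\le e^{4\ell|N'|-2\ell}$ shows that $(|N'|-\frac12)_+$ has conditional mean at most $2e^{-\ell}$. If $Z>1$, that mean is at most $\varsigma_2/\sqrt b\le Z^\ell$. Finally, \eqref{eq:small} gives $\|Z^\ell\|_{L^4}=\|Z\|_{L^{4\ell}}^\ell\le(4\pi\ell s_2/\sqrt b)^\ell\le e^{-\ell}$.
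\end{proof}

\begin{lemma}[Cost of Clipping]\label{lem:clip}
If $\theta\le2\theta_*$, then $\E[w\log(w/w^\circ)]\le C(e^{-\ell}+\delta)$.
\end{lemma}
\begin{proof}
Put $A=D-N=W(a+u)-W(a+v)$. Then
\[
|D-\clip D|\le(|A|-\tfrac12)_++(|N|-\tfrac12)_+\le(2|A|)^\ell+(|N|-\tfrac12)_+ .
\]
By Lemmas~\ref{lem:lin}(c) and~\ref{lem:noise} and Jensen's inequality, $\Xi=X-\bar D$ satisfies $\|\Xi\|_{L^4}\le4e^{-\ell}+\sqrt\delta$. Also $|\Xi|\le|X|+1$, so $\E e^{2|\Xi|}\le C$ by Lemma~\ref{lem:lin}(c). Since $w^\circ=we^{-\Xi}/\E_u[we^{-\Xi}]$,
\[
\E_u\Big[w\log\frac w{w^\circ}\Big]=\E_u[w\Xi]+\log\E_u[we^{-\Xi}]\le\E_u[w(e^{-\Xi}-1+\Xi)]\le e^2\,\E_u[\Xi^2e^{|\Xi|}].
\]
Average over $a$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Descent Lemmas}
The first lemma holds at every point. We use it mainly where the gradient is large.

\begin{lemma}\label{lem:large}
$\E[B_t\mid\cF_t]\le-c\,\chi(\theta_t)+C\iota$.
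\end{lemma}
\begin{proof}
Since $\E V(x+a+v)-V(x)\le\alpha$, we have $\E[B_t\mid\cF_t]\le\alpha+\E[w(X+\log w)]$. We compare with a noiseless linear function. Put
\[
X_0=g\tran u,\qquad D_0=\E_v\clip(g\tran u-g\tran v),\qquad w^{\rm lin}=e^{-D_0}/\E e^{-D_0}.
\]
By Lemma~\ref{lem:noise}, both $X-X_0$ and $\bar D-D_0$ have $L^2$ norm at most $C\iota$. So does $w-w^{\rm lin}$, because $|\bar D|,|D_0|\le1$. Therefore
\[
\E[w(X+\log w)]\le\E[w^{\rm lin}(X_0+\log w^{\rm lin})]+C\iota(1+\theta).
\]
Now $D_0$ is an odd, nondecreasing, $1$-Lipschitz function of $X_0$. Hence $(X_0-D_0)\sinh D_0\ge(X_0-D_0)D_0\ge0$. By the symmetry of $X_0$,
\begin{align*}
\E[w^{\rm lin}(X_0+\log w^{\rm lin})]&=-\frac{\E[(X_0-D_0)\sinh D_0]}{\E\cosh D_0}-\log\E\cosh D_0\\
&\le-\tfrac12\E[(X_0-D_0)D_0]-\tfrac14\E D_0^2\le-\tfrac14\E[X_0D_0].
\end{align*}
Gaussian integration by parts gives $\E[X_0D_0]=\theta^2\,\PP(|g\tran(u-v)|\le1)\ge c\chi(\theta)$. To finish, use $\theta\le1+\chi(\theta)$ and $\iota\le c_0$.
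\end{proof}

The error $\iota$ includes the whole trace $\alpha$. The next lemma replaces it by the trace on a subspace. Fix an orthogonal splitting $x=(y,z)$, and let $\Pi$ project onto the $z$ coordinates. Write $x_t=(y_t,z_t)$, $\bar x_t=(\bar y_t,\bar z_t)$ and $u=(u_y,u_z)$. Define
\begin{gather*}
G(y,z)=-\log\E e^{-V(y+u_y,z)},\qquad \Lambda_t=G(\bar y_t,z_t)-V(x_t),\\
\alpha_t(\Pi)=\sup\{\Tr(\Pi S_{x'}):\|x'-x_t\|\le4\sqrt{d+\ell}\}.
\end{gather*}

\begin{lemma}\label{lem:smallgrad}
If $\theta_t\le2\theta_*$, then
\[
\E[B_t-\Lambda_t\mid\cF_t]\le-c\,\E[\|\Pi\nabla V(x_{t+1})\|^2\mid\cF_t]+C\big(\alpha_t(\Pi)+e^{-\ell}+\delta\big).
\]
\end{lemma}
\begin{proof}
Put $\alpha'=\alpha_t(\Pi)+e^{-\ell}$, $U(x')=-\log\E e^{-V(x'+u)}$ and $\bar G(y',z')=\E G(y',z'+u_z)$. Since $\log w_t^\circ=U(\bar x_t)-V(x_{t+1})$,
\begin{equation}\label{eq:three}
B_t-\Lambda_t=\log\frac{w_t}{w_t^\circ}+\big[\bar G(\bar x_t)-G(\bar y_t,z_t)\big]+\big[U(\bar x_t)-\bar G(\bar x_t)\big].
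\end{equation}
Lemma~\ref{lem:clip} bounds the mean of the first term.

\emph{Derivatives of $G$.} At a point $(y',z')$ put $\tilde w=e^{G(y',z')-V(y'+u_y,z')}$, so that $\E_{u_y}\tilde w=1$. Differentiation gives
\begin{equation}\label{eq:G}
\nabla_zG=\E_{u_y}[\tilde w\nabla_zV],\qquad
\nabla_z^2G=\E_{u_y}[\tilde w\nabla_z^2V]-\mathrm{Cov}_{\tilde w\varphi}(\nabla_zV)\preceq\E_{u_y}[\tilde w\nabla_z^2V].
\end{equation}
The covariance is bounded, because $\tilde w\varphi$ is $(1-\alpha)$-strongly log-concave and $\nabla V$ is Lipschitz.

Take $(y',z')=(\bar y,z+\sqrt r\,u_z)$ with $r\in[0,2]$, and put $h=(a_y+u_y,\sqrt r\,u_z)$. By Jensen's inequality, $\tilde w\le\exp(-W(h)+\E_{u_y}W(h))$. Lemma~\ref{lem:lin}(c) then gives $\E\tilde w^4\le2$. A centered Gaussian $h'$ with covariance at most $2I$ satisfies $\PP(\|h'\|>4\sqrt{d+\ell})\le e^{-2\ell}$. Splitting on this event and using the Cauchy--Schwarz inequality, we obtain, for any joint law of $h'$ and $\tilde w$,
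\begin{equation}\label{eq:local}
\E[(1+\tilde w^2)\Tr(\Pi S_{x+h'})]\le C\alpha' .
\end{equation}

\emph{The second term.} The vector $a_z+u_z$ has covariance $2I$. The heat equation in $z$, with \eqref{eq:G} and \eqref{eq:local}, gives
\[
\E[\bar G(\bar x)-G(\bar y,z)]=\frac12\int_0^2\E\Tr\nabla_z^2G(\bar y,z+\sqrt r\,u_z)\,dr\le C\alpha' .
\]

\emph{The third term.} For any vector $z'$, shifting the Gaussian and applying Jensen's inequality gives
\[
U(\bar x)=-\log\E_{u_z}e^{-G(\bar y,\bar z+z'+u_z)-u_z\tran z'-\|z'\|^2/2}\le\bar G(\bar y,\bar z+z')+\tfrac12\|z'\|^2 .
\]
By \eqref{eq:G}, $\nabla_z^2\bar G\preceq I$. The choice $z'=-\frac12\nabla_z\bar G(\bar x)$ therefore yields $U(\bar x)-\bar G(\bar x)\le-\frac14\|\nabla_z\bar G(\bar x)\|^2$.

\emph{From $\bar G$ to the next iterate.} Given $a$, let $\bar g$ be the mean of $\nabla_zV(\bar x+u)$, and let $\mathcal V=\E_u\|\nabla_zV(\bar x+u)-\bar g\|^2$. The Gaussian Poincar\'e inequality and \eqref{eq:frob} give $\mathcal V\le\E_v\Tr(\Pi S_{\bar x+v})$. Evaluate $\tilde w$ at $(\bar y,\bar z+u_z)$, which has the law of the case $r=2$. Then $\nabla_z\bar G(\bar x)=\E_u[\tilde w\nabla_zV(\bar x+u)]$, and so $\|\nabla_z\bar G(\bar x)-\bar g\|^2\le\mathcal V\,\E_u\tilde w^2$. Using $w\le e^2$ and \eqref{eq:local},
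\[
\E[w\|\nabla_zV(\bar x+u)\|^2]\le e^2\,\E[\|\bar g\|^2+\mathcal V]\le C\,\E\|\nabla_z\bar G(\bar x)\|^2+C\alpha' .
\]
Substituting these bounds into \eqref{eq:three} proves the lemma.
\end{proof}

\subsection{Entropy Lemma}
Lemma~\ref{lem:smallgrad} subtracts $\Lambda_t$ at every step with a small gradient. We now show that the terms $\log w_t$ pay for these subtractions, up to the entropy of the $y$ coordinates. Consider one block, relabel its steps $0,\dots,n-1$, and condition on the history at its start. For $\omega\in\{0,1\}^n$ let $\sw(\omega)=\#\{t\ge1:\omega_t\ne\omega_{t-1}\}$.

\begin{lemma}[Partial Time Reversal]\label{lem:entropy}
Suppose $y$ has dimension $k'\le k$. For any random $\omega\in\{0,1\}^n$ with $\omega_0=0$,
\[
\E\sum_{t<n}(\omega_t\Lambda_t-\log w_t)\le k\log(4n)+\ell\,\E\sw(\omega)+ne^{-\ell}.
\]
\end{lemma}
\begin{proof}
The path $(\bar x_0,x_1,\bar x_1,\dots,x_n)$ has density
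\[
\mathsf P=\prod_{t<n}\varphi(\bar x_t-x_t)\,\varphi(x_{t+1}-\bar x_t)\,w_t .
\]
Let $\varphi_*$ be the density of $\cN(y_0,(4n)^2I_{k'})$. For a fixed $\omega$ define
\[
\mathsf Q_\omega=\varphi_*(y_n)\prod_{t=0}^{n-1}\varphi(\bar z_t-z_t)\,\varphi(z_{t+1}-\bar z_t)\,\varphi(\bar y_t-y_{t+1})\prod_{t=1}^{n-1}\varphi(y_t-\bar y_t)\,e^{\omega_t\Lambda_t}.
\]
Under $\mathsf Q_\omega$, the $z$ coordinates run forward as a free random walk and the $y$ coordinates run backward. By the definition of $G$, the factor $\varphi(y_t-\bar y_t)e^{\omega_t\Lambda_t}$ integrates to one in $y_t$. Integrating over $\bar y_0,y_1,\bar y_1,\dots,y_n$ in this order, and then over the $z$ variables, shows that $\mathsf Q_\omega$ is a probability density. Moreover,
\[
\frac{\mathsf Q_\omega}{\mathsf P}=\frac{\varphi_*(y_n)}{\varphi(\bar y_0-y_0)}\exp\sum_{t<n}(\omega_t\Lambda_t-\log w_t).
\]
The weights $\pi(\omega)=e^{-\ell\sw(\omega)}(1+e^{-\ell})^{1-n}$ sum to one over sequences with $\omega_0=0$. For random $\omega$, the variable $\pi(\omega)\mathsf Q_\omega/\mathsf P$ is at most $\sum_{\omega'}\pi(\omega')\mathsf Q_{\omega'}/\mathsf P$, which has mean one. By Jensen's inequality its logarithm has mean at most zero. This gives the claim with $\E\log[\varphi(\bar y_0-y_0)/\varphi_*(y_n)]$ in place of $k\log(4n)$.

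Since $w\le e^2$, we have $\|y_n-y_0\|_{L^2}\le n(1+e)\sqrt{k'}\le4n\sqrt{k'}$. Hence
\[
\E\log\frac{\varphi(\bar y_0-y_0)}{\varphi_*(y_n)}=k'\log(4n)-\frac{k'}2+\frac{\E\|y_n-y_0\|^2}{2(4n)^2}\le k\log(4n).\qedhere
\]
\end{proof}

\begin{lemma}[One Block]\label{lem:block}
Let $\Pi$ have corank at most $k$, and put $Y_t=\|\Pi\nabla V(x_{t+1})\|^2/\max\{1,\theta_{t+1}\}$. Then
\[
c\sum_{t<n}\E Y_t\le\E[V(x_0)-V(x_n)]+C\sum_{t<n}\E\alpha_t(\Pi)+k\log(4n)+C\ell+Cn(e^{-\ell}+\delta).
\]
\end{lemma}
\begin{proof}
Set $\omega_0=0$. For $t\ge1$ set $\omega_t=1$ if $\theta_t\le\theta_*$, set $\omega_t=0$ if $\theta_t\ge2\theta_*$, and set $\omega_t=\omega_{t-1}$ otherwise. Then $\omega_t$ is $\cF_t$-measurable.

Consider a maximal run of zeros with a one on each side. Over that run, the increments $|\theta_{t+1}-\theta_t|$ sum to at least $\theta_*$. Each such run accounts for two switches, and there are at most two other switches. By Lemma~\ref{lem:lin}(b),
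\[
\E\sw(\omega)\le2+\frac{C\alpha}{\theta_*}\sum_{t<n}\E(1-\omega_t).
\]
Summing \eqref{eq:B} and applying Lemma~\ref{lem:entropy} gives
\[
\E[V(x_n)-V(x_0)]\le\sum_{t<n}\E\Big[B_t-\omega_t\Lambda_t+(1-\omega_t)\frac{C\ell\alpha}{\theta_*}\Big]+k\log(4n)+2\ell+ne^{-\ell}.
\]
We bound each summand given $\cF_t$. If $\omega_t=1$, then $\theta_t\le2\theta_*$ and Lemma~\ref{lem:smallgrad} applies.

If $\omega_t=0$, use Lemma~\ref{lem:large}. Since $Y_t\le\chi(\theta_{t+1})$ and $\chi$ is $2$-Lipschitz, $\E[Y_t\mid\cF_t]\le\chi(\theta_t)+C\alpha$. So the summand is at most
\[
-\frac c2\E[Y_t\mid\cF_t]-\frac c2\chi(\theta_t)+C\Big(\iota+\frac{\ell\alpha}{\theta_*}\Big).
\]
By \eqref{eq:small}, the last term is at most $Cc_0c_1^{-3}\theta_*^2\le\frac c2\theta_*^2$. For $t\ge1$ we have $\theta_t>\theta_*$, so the middle term cancels it. For $t=0$ it is absorbed in $C\ell$.
\end{proof}

\subsection{Convergence Analysis of Theorem~\ref{thm:main}}
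\subsubsection{Convergence Proof}
\emph{From projections to preconditioners.} Condition on the start of a block, so that its matrix $H$ is fixed. Put $P=\beta H^{-1}\preceq I$. For $r\in(0,\frac12)$ let $\Pi_r$ project onto the eigenvectors of $P$ with eigenvalue above $r$. Each $\Pi_r$ has corank at most $k$, and
\[
P\preceq2\int_0^{1/2}\Pi_r\,dr,\qquad \Pi_r\preceq P/r .
\]
The second relation gives $\alpha_t(\Pi_r)\le\min\{\alpha,\beta\eta\zeta_t/r\}$. Splitting the integral at $r=e^{-\ell}$,
\[
\int_0^{1/2}\alpha_t(\Pi_r)\,dr\le e^{-\ell}+\ell\beta\eta\zeta_t .
\]
Average Lemma~\ref{lem:block} over $r$, take total expectations, and sum over the $T/n$ blocks. The differences of $V$ telescope to at most $\Delta/\gamma$, so
\begin{equation}\label{eq:avg}
\frac\beta T\sum_{t<T}\E\frac{\|\nabla V(x_{t+1})\|^2_{H_t^{-1}}}{\max\{1,\theta_{t+1}\}}
\le C\Big[\frac\Delta{\gamma T}+\ell\beta\eta\bar\zeta+\frac{k\log(4n)+\ell}n+e^{-\ell}+\delta\Big].
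\end{equation}

\emph{The final test.} Consider a point with gradient $g$ of norm $\theta$. By Lemma~\ref{lem:noise} and Markov's inequality, the test fails with probability at most $\min\{1,C(\theta^2+\iota^2)\}\le C(\chi(\theta)+\iota)$. By \eqref{eq:B}, Lemma~\ref{lem:large} and $\E\log w_t\ge0$,
\[
\frac1T\sum_{t<T}\E\chi(\theta_t)\le C\Big(\frac\Delta{\gamma T}+\iota\Big)\le Cc_0 .
\]
By Lemma~\ref{lem:lin}(b), the same holds with $\theta_{t+1}$ in place of $\theta_t$. So a run passes with probability at least $1/2$. By Wald's identity, the expected number of rounds is at most $2b(2e^2T+2)\le34bT$.

If $\theta\ge1$, one comparison in the test satisfies
\[
\PP(|D|\le1)\le\PP\big(|g\tran(u-v)|\le1+\sqrt\theta\big)+\PP\big(|D-g\tran(u-v)|>\sqrt\theta\big)\le C/\sqrt\theta .
\]
The two comparisons are independent, so a point passes with probability at most $C/\max\{1,\theta\}$. The output has the law of one run conditioned on passing. Hence $\beta\,\E\|\nabla V(\hat x)\|^2_{H_{\hat t}^{-1}}$ is at most $C$ times the left side of \eqref{eq:avg}. Multiplying by $\gamma/(\beta\eta)$ gives \eqref{eq:main}. \qed

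\subsubsection{Convergence Rate}\label{sec:rates}
We return to the original units.

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
Choose
\begin{equation}\label{eq:params}
\eta=\frac{c_0}{\ell^3\Gamma},\quad \gamma=\frac\epsilon{\ell\zeta},\quad
T=n+n\Big\lfloor\frac\Delta{n\beta\eta\epsilon}\Big\rfloor,\quad
b=1+\bigg\lfloor\frac{\sigma^2}{c_0K\beta\epsilon}+\frac1{\sqrt K}\Big(\frac{q\sigma_q^2}{\beta\epsilon}\Big)^{\frac q{2q-2}}\bigg\rfloor .
\end{equation}
Then $\gamma/(\beta\eta)=\epsilon\ell^2K/c_0$, and \eqref{eq:cond} holds. The first two terms of \eqref{eq:main} are $\cO(\epsilon)$. It remains to check that the entropy and tail terms are $\cO(1/(\ell^2K))$. For the entropy term, this is the hypothesis on $n$. Next, $e^{-\ell}\le e^{-\ell/2}/K\le C/(\ell^2K)$. Finally, $700c_0\le1$ gives
\[
\delta\le\Big(\frac{q\sigma_q^2}{\beta\epsilon\,\ell^2K}\Big)^q\,\ell^{2q-2}K^{q-1}\Big(\frac{q\sigma_q^2}{\beta\epsilon}\Big)^{-q}=\frac1{\ell^2K},
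\]
and $\delta=0$ if $\sigma_q=0$. Since $T\le n+\ell^3K\zeta\Delta/(c_0\epsilon)$, the bound $34bT$ gives \eqref{eq:rounds}. The last claim follows by substituting $n=\lceil CK(k+1)\ell^2(\ell+\log(k+1))\rceil$ with $C$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $q>2$, then $q/(2q-2)<1$. For small $\epsilon$, \eqref{eq:rounds} is therefore $\cO(\ell^3\zeta\Delta\sigma^2/(\beta\epsilon^2))$. If $q=2$, the same bound holds with an extra factor $\sqrt K$, since $\sigma_2\le\sigma$. Solve for $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
On the block starting at step $jn$, take $H_t=\Sigma_{x_{jn}}+\lambda I$. Each eigenvalue of $H_t$ above $2\lambda$ contributes more than $1/2$ to $\Tr(H_t^{-1}\Sigma_{x_{jn}})\le\zeta$. So this is a $(\lambda,\lfloor2\zeta\rfloor,n)$-reference sequence.

Call a block \emph{long} if its path has length above $\varrho/2$. Each step has expected length at most $4\mu\sqrt d$, so a block is long with probability at most $1/(50K)$. On a block that is not long, $\zeta_t\le\zeta$. On any block, $\zeta_t\le\Gamma/\lambda=K\zeta$. Thus $\bar\zeta\le2\zeta$ and Corollary~\ref{cor:rounds} applies.

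By Markov's inequality, $\|\nabla F(\hat x)\|^2_{H_{\hat t}^{-1}}=\cO(\epsilon)$ with probability at least $0.95$. A run passes with probability at least $1/2$, so the output comes from a long block with probability at most $0.04$. Otherwise $(\Sigma_{\hat x}+\lambda I)^{-1}\preceq2H_{\hat t}^{-1}$, which proves the first claim. If $\Sigma_x\equiv\Sigma$, then $H_t\equiv\Sigma+\lambda I$ and Corollary~\ref{cor:rounds} applies directly.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}
We may assume $N+k<d$ and condition on the algorithm's own randomness. Reveal $v\tran x$ at each query $x$, which determines $F(x)$. Treat the top $k$ eigenvectors of $H$ as $k$ further queries. Gram--Schmidt, with padding when needed, gives orthonormal vectors $e_1,\dots,e_{N+k}$ whose span contains all the queries. Each $e_j$ is determined by $v\tran e_1,\dots,v\tran e_{j-1}$.

Given these values, the component of $v$ orthogonal to $e_1,\dots,e_{j-1}$ is uniform on a sphere. By induction, $(v\tran e_j)_{j\le N+k}$ has the law of the first $N+k$ coordinates of $v$. So the projection of $v$ onto the top $k$ eigenvectors has expected squared norm at most $(N+k)/d$. On their orthogonal complement, $H^{-1}\succeq I/(2\beta)$. Since $\Tr(H^{-1}\Sigma)=Lv\tran H^{-1}v$, the first claim follows. For the second, $\Tr((\Sigma+\beta I)^{-1}\Sigma)=L/(L+\beta)<1$. \qed

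\end{document}
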